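# The optimal harvesting problem in continuous time: risk aversion lowers the reservation price under Ornstein–Uhlenbeck and geometric Brownian prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study, in continuous time and over an infinite horizon, a plantation whose trees can be cut from a fixed maturity age on and do not grow afterwards. Timber price is a diffusion, and risk is evaluated with the time consistent coherent risk measure known as $\kappa$-ignorance. Our main result is that, with unlimited rotations, greater risk aversion strictly lowers the optimal reservation price, so that it never delays a harvest on any price path. For Ornstein–Uhlenbeck prices this holds for all parameter values. For geometric Brownian motion it holds with a positive harvesting cost and a growth condition, and we obtain the reservation price in closed form. We also determine when reservation prices exist. Under an integrability assumption, they are optimal for every real net cost and every maturity age if and only if the increasing fundamental solution of the risk adjusted price is convex. If the logarithm of the price is Ornstein–Uhlenbeck, rotations are unlimited and the cost is zero, the harvesting set has infinitely many components for all parameter values.

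**Keywords** Forest management, risk aversion, coherent risk measures, reservation price, optimal multiple stopping.

## 1 Introduction

A decision maker who dislikes risk is expected to sell early. For a single sale this is easy to justify, since risk aversion reduces the value of waiting and leaves the immediate revenue unchanged. A renewable resource is different. Cutting a stand also starts the next rotation, and all later rotations are risky. Risk aversion reduces their value, and with it the cost of leaving the land under old trees. The first effect advances the harvest and the second delays it.

Alvarez and Koskela [2006] show that risk aversion shortens the expected length of a single rotation. Gong and Löfgren [2003] find that its effect on harvesting can have either sign. Pagnoncelli and Piazza [2012] introduce nested coherent risk measures into an age structured plantation with repeated rotations. They ask what the optimal policy is and how risk changes it. In discrete time and without costs, they solve the case of geometric Brownian motion (GBM). For Ornstein–Uhlenbeck (O-U) prices they propose a one-period comparison as a sufficient condition for harvesting, and they set aside positive versions of the O-U process as intractable. Repeated rotations under mean reversion have mostly been treated numerically, as in Insley and Rollins [2005].

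Each plot of such a plantation poses a multiple stopping problem with a refraction period. Carmona and Touzi [2008] and Carmona and Dayanik [2008] reduce this problem to a sequence of ordinary stopping problems. Threshold policies are known to be optimal for GBM and Lévy models, where spatial homogeneity can be used [Dahlgren and Leung, 2015, Leung, Yamazaki, and Zhang, 2015, Long and Zhang, 2019]. Christensen and Lempa [2015] solve the problem with infinitely many stops when the refraction period is exponentially distributed. They remark that explicit solutions appear out of reach for other distributions.

We consider the plantation of Pagnoncelli and Piazza [2012] in continuous time, with a harvesting cost and an infinite horizon. We prove that, with unlimited rotations, the first effect dominates under both of their price processes. For O-U prices no condition on the parameters is needed. The proof combines the reversibility of the price, the complete monotonicity of its excursion lengths, and the convexity of one elementary function. We also characterize the diffusions for which a reservation price is always optimal, and show that the logarithmic model of Schwartz [1997] is not one of them.

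Section 2 describes the model. Section 3 introduces the risk measure and gives the criterion for reservation prices. Sections 4 and 5 treat GBM and O-U prices, Section 6 treats other processes, and Section 7 concludes. Proofs are in the Appendix.

## 2 Model formulation

The forest consists of plots $\xi\in[0,1]$. Trees mature at age $n>0$. Only mature trees can be cut, they neither grow nor die, and harvested land is replanted at once. Plot $\xi$ is first available at time $s(\xi)\in[0,n]$. The measurable function $s$, which describes the initial forest, is arbitrary.

Each plot may be cut $M\in\{1,2,\dots,\infty\}$ times, and the main case is $M=\infty$. A policy is a measurable family of stopping times, possibly infinite, with $\tau_1(\xi)\ge s(\xi)$ and $\tau_{i+1}(\xi)\ge\tau_i(\xi)+n$. Its benefit is

$$B=\int_0^1\sum_{i=1}^{M}e^{-r\tau_i(\xi)}\big(p(\tau_i(\xi))-K\big)\,d\xi .$$

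Here $r>0$ is the discount rate and $K\in\mathbb R$ is the cost of harvesting and replanting, net of subsidies. Infinite stopping times contribute zero.

The price takes values in $I=\mathbb R$ or $I=(0,\infty)$ and solves

$$dp(t)=\mu(p(t))\,dt+\sigma(p(t))\,dW_t ,$$

where $\mu$ and $\sigma>0$ are smooth on $I$.

## 3 Risk averse formulation

Fix a level of risk aversion $\kappa\ge0$. For a progressively measurable process $\theta$ with $|\theta|\le\kappa$, let $\mathbb E^\theta$ denote expectation when the drift of the price is $\mu+\theta\sigma$. The problem is

$$\text{Min}\ \rho_\kappa[-B],\qquad\text{where }\ \rho_\kappa[Y]=\sup_{|\theta|\le\kappa}\mathbb E^\theta[Y]. \tag{1}$$

The risk measure $\rho_\kappa$ is the $\kappa$-ignorance of Chen and Epstein [2002], and $\kappa=0$ is the risk neutral case.

This is the continuous time counterpart of the nested measures of Pagnoncelli and Piazza [2012]. Over a step of length $h$, their mean-deviation measure of order 2 with weight $\kappa\sqrt h$ penalizes a Gaussian price increment by $\kappa\sigma h$. So does their weighted Conditional Value-at-Risk, with a suitable weight of order $\sqrt h$. See Stadje [2010] for such limits. We use this only as motivation: all our results concern (1).

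The following assumption is in force throughout.

**Assumption (A).** *For $\theta\equiv\kappa$ and $\theta\equiv-\kappa$ the price stays in $I$, and there are $r'\in(0,r)$ and $C<\infty$ such that*

$$\mathbb E_x^\theta\Big[\sup_{t\ge0}e^{-r't}|p(t)|\Big]\le C(1+|x|)\qquad\text{for all }x\in I.$$

By the comparison theorem, such a bound then holds for every $\theta$. The assumption always holds when the price or its logarithm is O-U. For GBM with drift $\mu$ and volatility $\sigma$ it holds when $\mu+\kappa\sigma<r$.

### 3.1 Dynamic programming formulation

Let $X$ be the *risk adjusted price*, with drift $\mu_\kappa=\mu-\kappa\sigma$, volatility $\sigma$ and generator $\mathcal L$. Put

$$T_tF(x)=e^{-rt}\,\mathbb E_xF(X_t),\qquad T=T_n .$$

Let $H_y$ be the hitting time of $y$. The *increasing fundamental solution* $\psi>0$ of $\mathcal L\psi=r\psi$ is characterized, up to a constant, by

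$$\mathbb E_xe^{-rH_y}=\psi(x)/\psi(y),\qquad x\le y.$$

A continuous function $F\ge0$ is *excessive* if $e^{-rt}F(X_t)$ is a supermartingale. In that case $TF$ is excessive and $F/\psi$ is nonincreasing.

Let $V_M$ be the largest expected benefit of one mature plot when the price is $X$, with $V_0=0$. We use the following standard facts [Dayanik and Karatzas, 2003, Carmona and Dayanik, 2008]. The function $V_M$ is excessive and has at most linear growth, $V_M\uparrow V_\infty$, and

$$V_M(x)=\sup_\tau\mathbb E_x\big[e^{-r\tau}G_M(X_\tau)\big],\qquad G_M(x)=x-K+TV_{M-1}(x). \tag{2}$$

For $M=\infty$, equation (2) follows by monotone convergence. The supremum is attained at the first entrance into the closed *harvesting set*

$$S_M=\{x\in I:V_M(x)=G_M(x)\},$$

and $\mathcal LV_M=rV_M$ outside this set. We omit the subscript when $M=\infty$. Since $V\ge TV$, we have $S\subset[K,\infty)$.

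**Proposition 3.1** *For every initial forest, the following policy solves* (1)*: a mature plot with $j$ harvests left is cut as soon as the price belongs to $S_j$.*

For a single stop, this reduction to the lowest drift is well known [Cheng and Riedel, 2013].

### 3.2 Existence of a reservation price

We say that there is a *reservation price* if $S_M=\{x\in I:x\ge b\}$ for some $b\in[\inf I,\infty)$. The case $b=\inf I$ is the greedy policy.

**Theorem 3.1** *Under* (A)*, the following are equivalent.*

1. *The function $\psi$ is convex.*
2. *There is a reservation price for every $M$, every $K\in\mathbb R$ and every $n>0$.*
3. *For some fixed $M$, there is a reservation price for every $K\in\mathbb R$ and every $n>0$.*

The idea is that both operations in (2) preserve concavity in the variable $\psi(x)$. For the operator $T$ this is the convexity preservation property of option prices, which we prove by the coupling of Hobson [1998].

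**Corollary 3.1** *Assume* (A) *and $\mu_\kappa'\le r$ on $I$. If $I=(0,\infty)$, assume also that $\mu_\kappa$ is bounded above near $0$. Then there is a reservation price for all $M$, $K$ and $n$.*

Conditions of this kind for the convexity of $\psi$ are due to Alvarez [2003].

## 4 Geometric Brownian Motion

Let $dp=\mu p\,dt+\sigma p\,dW_t$, and put $\hat\mu=\mu-\kappa\sigma$. When $\hat\mu<r$ we have $\psi(x)=x^\gamma$, where $\gamma>1$ solves $\frac12\sigma^2\gamma(\gamma-1)+\hat\mu\gamma=r$. With $\Phi$ the standard normal distribution function, define

$$C(t)=e^{-(r-\hat\mu)t}\,\Phi(d_+\sqrt t)-e^{-rt}\,\Phi(d_-\sqrt t),\qquad d_\pm=\frac{\hat\mu}{\sigma}\pm\frac\sigma2 .$$

This is the Black–Scholes value of an at-the-money call on the risk adjusted price, started at $1$.

**Theorem 4.1** *Let prices follow a GBM with $\mu+\kappa\sigma<r$, and let $K>0$ and $M=\infty$. The reservation price is*

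$$b=K\,\frac{\gamma}{\gamma-1}\,\exp\Big(-\sum_{k=1}^\infty\frac{C(kn)}{k}\Big). \tag{3}$$

*It is strictly decreasing in $\kappa$ on the range $\mu+\kappa\sigma<r$.*

The monotonicity rests on the following lemma, which is also the key to the O-U case.

**Lemma 4.1** *The function*

$$\ell(s)=\frac1s-\frac{n}{e^{ns}-1}$$

*satisfies $\ell>0$, $\ell'<0$ and $\ell''>0$ on $(0,\infty)$.*

### 4.1 Numerical illustration and insights

Formula (3) separates the two effects of risk aversion. The factor $K\gamma/(\gamma-1)$ is the classical threshold for a single harvest, and it decreases with $\kappa$. The exponential factor accounts for the later rotations, and it increases with $\kappa$.

Take $r=0.05$, $\mu=0.02$, $\sigma=0.2$ and $n=20$. When $\kappa$ goes from $0$ to $0.1$, the first factor falls from $2.72K$ to $1.86K$ and the second rises from $0.64$ to $0.84$. The reservation price falls from $1.74K$ to $1.57K$. The later rotations cancel most of the effect, and the theorem says that they never cancel all of it.

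## 5 Ornstein-Uhlenbeck process

Now let $dp=\eta(\bar p-p)\,dt+\sigma\,dW_t$. The risk adjusted price is O-U with mean $\bar p_\kappa=\bar p-\kappa\sigma/\eta$, and Corollary 3.1 provides a reservation price. The following is our main result.

**Theorem 5.1** *Let prices follow an O-U process and let $M=\infty$. For all $r,n,\eta,\sigma>0$ and all $\bar p,K\in\mathbb R$, the reservation price $b(\kappa)$ is finite and continuously differentiable, and*

$$-\frac\sigma\eta<b'(\kappa)<0\qquad\text{for all }\kappa\ge0 .$$

### 5.1 An expression for the effect of risk aversion

Choose the unit of price so that $\sigma^2=2\eta$. Let $\beta(K)$ be the reservation price when the risk adjusted mean is $0$ and the cost is $K$. Translating prices and costs together gives

$$b(\kappa)=\bar p_\kappa+\beta(K-\bar p_\kappa). \tag{4}$$

It therefore suffices to prove that $\beta$ is continuously differentiable with $0<\beta'<1$. For the centered process, the increasing fundamental solution at discount rate $q$ is

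$$\psi_q(x)=\int_0^\infty y^{q/\eta-1}e^{xy-y^2/2}\,dy,\qquad\text{and}\qquad\psi_q'=\psi_{q+\eta}. \tag{5}$$

Consider a mature plot managed with an arbitrary reservation price $b$. Let

$$N_{q,b}(x)=\mathbb E_x\sum_{i\ge1}e^{-q\tau_i}$$

be its discounted number of harvests. This function has a kink at $b$, of size

$$c_q(b)=N_{q,b}'(b-)-N_{q,b}'(b+).$$

**Lemma 5.1** *The function $\beta$ is continuously differentiable, and $\beta'(K)=c_r(b)/c_{r+\eta}(b)$ with $b=\beta(K)$.*

**Lemma 5.2** *For every $b\in\mathbb R$ we have $0<c_r(b)<c_{r+\eta}(b)$.*

Theorem 5.1 follows from (4) and these two lemmas. The difficulty lies in Lemma 5.2. We show that $c_{r+\eta}-c_r$ is a positive mixture of first and second divided differences, taken with the appropriate signs, of a function built from $\ell$. Lemma 4.1 controls exactly these two orders.

### 5.2 Policy insights

Of two owners of the same plot, the one with the lower reservation price makes the first cut no later. Her trees then mature no later, and the argument repeats. This gives the following consequence.

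**Corollary 5.1** *In the setting of Theorem 4.1 or Theorem 5.1, let two owners start from the same forest, observe the same price path and follow the policy of Proposition 3.1. For every plot and every $i$, the more risk averse owner makes the $i$-th harvest no later than the other. At every date, her cumulative harvest is at least as large.*

The lower bound in Theorem 5.1 shows that the reservation price falls by less than the risk adjusted mean does.

## 6 Extension to other price processes

### 6.1 Examples

Corollary 3.1 covers two common mean reverting models with positive prices. With $\bar p>0$, they are

- $dp=\eta(\bar p-p)\,dt+\sigma p\,dW_t$, when $\kappa\sigma<r+\eta$;
- $dp=\eta(\bar p-p)\,dt+\sigma\sqrt p\,dW_t$, when $2\eta\bar p>\sigma^2$.

The stated conditions ensure (A).

A third way to obtain positive prices is to let $\log p$ be an O-U process [Schwartz, 1997]. For a single sale with a positive cost, a threshold is optimal in this model [Leung, Li, and Wang, 2015]. With repeated rotations the conclusion changes.

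**Theorem 6.1** *Let $\log p$ be an O-U process with arbitrary parameters, and let $r,n>0$ and $\kappa\ge0$.*

1. *If $K=0$ and $M=\infty$, every interval $(0,\varepsilon)$ meets both $S$ and its complement. Hence $S$ has infinitely many connected components.*
2. *For every $j$ there are $K_j>0$ and $M_j<\infty$ such that $S_M$ has at least $j$ components whenever $0\le K\le K_j$ and $M\ge M_j$.*

The intuition is that at a very low price a plot can be cut and regrown before the market recovers. Whether this pays depends on how the recovery time fits with multiples of $n$. The mechanism resembles the accumulating policy of Pagnoncelli and Piazza [2012], with the recovery date in place of the final period. The theorem concerns low prices, and it does not measure the loss from using a single threshold. Jaillet, Ronn, and Tompaidis [2003] observed multiple exercise thresholds in two-period option models.

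### 6.2 Summary of results

| Price process | Harvesting set | Effect of increasing $\kappa$ |
|---|---|---|
| GBM, $\mu+\kappa\sigma<r$, $K>0$ | $[b,\infty)$, with $b$ given by (3) | $b$ strictly decreases |
| O-U, all parameters | $[b,\infty)$ | $b$ strictly decreases |
| Diffusion with (A) and $\psi$ convex | $[b,\infty)\cap I$ | not determined here |
| Logarithm O-U, $K=0$ | infinitely many components | no reservation price for any $\kappa$ |

Table 1: Results for unlimited rotations.

## 7 Conclusions

We have characterized the price diffusions for which a reservation price is always optimal. For O-U prices, and for GBM under the stated conditions, risk aversion lowers this price when rotations are unlimited, even though it also reduces the value of freeing the land.

The proofs use continuous time, an infinite horizon and the absence of growth after maturity. We make no claim about yearly decisions under a nested Conditional Value-at-Risk, finite horizons or general growth curves. We also leave open the effect of risk aversion for other diffusions with convex $\psi$.

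## Appendix

### Proof of Proposition 3.1

Solutions driven by the same Wiener process are ordered like their starting points. Hence each $V_j$ is nondecreasing. Fix $\theta$ and follow one plot under the stated policy.

While the plot is mature and waiting, the price is outside $S_j$. By Itô's formula, $e^{-rt}V_j(p(t))$ then has drift $e^{-rt}(\theta+\kappa)\sigma V_j'\ge0$. By (A), this process is dominated by an integrable variable and tends to $0$. It is therefore a uniformly integrable submartingale over the waiting period.

Over a growth period $[\tau,\tau+s]$, the comparison theorem gives

$$e^{-rs}\,\mathbb E^\theta\big[V_j(p(\tau+s))\mid\mathcal F_\tau\big]\ge T_sV_j(p(\tau)).$$

At a harvest we have $V_j=G_j$. Chaining these relations shows that the plot earns at least $T_{s(\xi)}V_M(p(0))$ in $\mathbb E^\theta$-expectation. When $M=\infty$, the remainder vanishes by (A).

For $\theta\equiv-\kappa$, no policy earns more than this amount. Integrating over $\xi$ completes the proof. ∎

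### Proof of Theorem 3.1

Call $F$ *$\psi$-concave* if $F=f\circ\psi$ with $f$ concave. By (A) and dominated convergence,

$$y\,\psi(x)/\psi(y)=\mathbb E_x\big[e^{-rH_y}X_{H_y}\big]\to0\qquad\text{as }y\to\infty. \tag{6}$$

In particular, $\psi(I)$ is unbounded above.

*Step 1: if $F=f\circ\psi\ge0$ is $\psi$-concave, so is $TF$.* By monotone convergence we may assume that $f$ is bounded. Let $Z_t$ be the local martingale $e^{-rt}\psi(X_t)$, stopped on reaching a large level $k$. It is a bounded continuous martingale and a time inhomogeneous strong Markov process.

Take independent copies $Z^1,Z^2,Z^3$ starting from $z_1<z_2<z_3<k$. Put $f_i=f(e^{rn}Z_n^i)$ and

$$\Delta=(Z_n^3-Z_n^1)f_2-(Z_n^3-Z_n^2)f_1-(Z_n^2-Z_n^1)f_3 .$$

If no two copies meet by time $n$, their order is preserved and $\Delta\ge0$. On the complementary event, exchange the two paths that meet first, from their meeting time on. This preserves the law and changes the sign of $\Delta$. Hence $\mathbb E\Delta\ge0$, which by independence reads

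$$(z_3-z_1)\,\mathbb Ef_2\ge(z_3-z_2)\,\mathbb Ef_1+(z_2-z_1)\,\mathbb Ef_3 .$$

Letting $k\to\infty$ proves the claim.

*Step 2: 1 implies 2.* If $\psi$ is convex, the function $x\mapsto x$ is $\psi$-concave. Suppose that $V_{M-1}$ is $\psi$-concave. By Step 1, $G_M=g\circ\psi$ with $g$ concave. The ratio $g(z)/z$ is quasi-concave, is positive for large $z$, and tends to $0$ by (6). There are two cases.

- The ratio is nonincreasing. We put $\hat g=g$ and $b=\inf I$.
- The ratio has a smallest maximizer $\psi(b)$, with maximum $c>0$. We put $\hat g(z)=cz$ for $z\le\psi(b)$, and $\hat g=g$ elsewhere.

In both cases $\hat g$ is concave, nonnegative and nondecreasing, and $\hat g(z)/z$ is nonincreasing. It is thus an infimum of affine functions with nonnegative coefficients, so $\hat g\circ\psi$ is excessive.

This function majorizes $G_M$, strictly below $b$, and it is the payoff of stopping on entering $[b,\infty)$. Therefore $V_M=\hat g\circ\psi$ is $\psi$-concave and $S_M=[b,\infty)\cap I$.

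Induction covers all finite $M$. The limit $V_\infty$ is $\psi$-concave, so the same argument covers $M=\infty$.

*Step 3: 3 implies 1.* Since $TV_{M-1}$ is excessive, (2) gives $V_M\le V_1+TV_{M-1}$. Hence $S_1\subset S_M$. If $x\in S_1$ and $y>x$, then $y\in S_M$ for every $n$, so

$$V_1(y)\le V_M(y)=y-K+T_nV_{M-1}(y).$$

By (A), the last term tends to $0$ as $n\to\infty$. Thus $y\in S_1$.

Write $V^K$ and $S^K$ for $V_1$ and $S_1$ at cost $K$, and fix $x$. If $x\notin S^K$, no smaller point is in $S^K$, so

$$V^K(y)=V^K(x)\,\psi(y)/\psi(x)\qquad\text{for }y\le x. \tag{7}$$

This fails for very negative $K$, because $V^K(y)/|K|\to1$ for every $y$ as $K\to-\infty$. So the set $\{K:x\in S^K\}$ is nonempty. It is closed, since $V^K$ is Lipschitz in $K$, and it is bounded above by $x$.

Let $K$ be its maximum. Equation (7) holds for all larger costs, and by continuity for $K$. Since $V^K/\psi$ is nonincreasing,

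$$y-K\le V^K(y)\le\frac{V^K(x)}{\psi(x)}\,\psi(y)\qquad\text{for all }y\in I,$$

with equality at $y=x$. Taking $y$ large shows that $V^K(x)>0$. Thus $\psi$ has a supporting line at every point, and is convex.

The implication from 2 to 3 is immediate. ∎

### Proof of Corollary 3.1

Let $\mathfrak s=\exp(-\int2\mu_\kappa/\sigma^2)$ be the scale density, and put

$$Q=\frac{\sigma^2\psi''}{2\mathfrak s}=\frac{r\psi-\mu_\kappa\psi'}{\mathfrak s}.$$

Differentiation gives $Q'=(r-\mu_\kappa')\psi'/\mathfrak s\ge0$. Suppose that $Q(x_0)<0$. Then $Q\le Q(x_0)$ to the left of $x_0$.

If $I=\mathbb R$, the function $\psi$ is positive, strictly increasing and concave on $(-\infty,x_0)$, which is impossible.

If $I=(0,\infty)$, we obtain $\mu_\kappa\psi'/\mathfrak s\ge|Q(x_0)|$ near $0$. This contradicts the fact that $\psi'/\mathfrak s\to0$ at an unattainable lower boundary [Borodin and Salminen, 2002, II.10].

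Hence $\psi$ is convex and Theorem 3.1 applies. ∎

### Proof of Lemma 4.1

Positivity follows from $e^{ns}-1>ns$. With $u=ns/2$ we have $\ell(s)=\frac n2(1+u^{-1}-\coth u)$. The first two derivatives of the bracket are

$$\frac1{\sinh^2u}-\frac1{u^2}<0\qquad\text{and}\qquad\frac2{u^3}-\frac{2\cosh u}{\sinh^3u}.$$

The second is positive by Lazarević's inequality $\sinh u\,(\cosh u)^{-1/3}>u$. To verify it, note that the left side has derivative $\frac23(\cosh u)^{2/3}+\frac13(\cosh u)^{-4/3}$. This exceeds $1$ by the inequality of arithmetic and geometric means. ∎

### Proof of Theorem 4.1

By Theorem 3.1 there is a reservation price $b\ge K>0$. It maximizes the smooth function $G/\psi$, so $V$ is $C^1$.

We use the operator $\Lambda F=F-xF'/\gamma$, as in Dahlgren and Leung [2015] and Long and Zhang [2019]. It annihilates $\psi$ and commutes with $T$. The function $Q=\Lambda V$ satisfies $0\le Q\le V$, vanishes on $(0,b]$, and obeys

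$$Q(x)=(1-1/\gamma)\,x-K+TQ(x)\qquad\text{for }x\ge b.$$

Let $Y_t=(\hat\mu-\sigma^2/2)t+\sigma W_t$. Iterate the last equation from $x=b$. The remainder vanishes by (A), and we obtain $(1-1/\gamma)\,b\,\Sigma_1=K\Sigma_0$, where

$$\Sigma_a=\sum_{k\ge0}e^{-rkn}\,\mathbb E\big[e^{aY_{kn}};\,Y_n>0,\dots,Y_{kn}>0\big].$$

The Spitzer–Baxter identity [Feller, 1971, Chapter XVIII] states that

$$\log\Sigma_a=\sum_{k\ge1}\frac{e^{-rkn}}k\,\mathbb E\big[e^{aY_{kn}};\,Y_{kn}>0\big].$$

Since $C(t)=e^{-rt}\,\mathbb E(e^{Y_t}-1)^+$, formula (3) follows.

The maximum $\bar Y$ of $Y$ up to an independent exponential time of rate $r$ is exponential with rate $\gamma$. The Wiener–Hopf formula [Sato, 1999, Section 45] gives

$$\log\frac\gamma{\gamma-1}=\log\mathbb Ee^{\bar Y}=\int_0^\infty\frac{C(t)}t\,dt .$$

Moreover, $\partial C(t)/\partial\hat\mu=tF(t)$, where $F(t)=e^{-qt}\Phi(d_+\sqrt t)$ and $q=r-\hat\mu>0$. Therefore

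$$\frac{\partial\log b}{\partial\hat\mu}=\int_0^\infty F(t)\,dt-n\sum_{k\ge1}F(kn). \tag{8}$$

When $F(t)$ is replaced by $e^{-st}$, the right side of (8) equals $\ell(s)$. Craig's formula

$$\Phi(-|d_+|\sqrt t)=\frac1\pi\int_0^{\pi/2}\exp\Big(-\frac{d_+^2\,t}{2\sin^2\phi}\Big)\,d\phi$$

writes the left side as $\int e^{-st}\omega(ds)$, with $\omega$ a positive measure of mass $1/2$.

If $d_+\le0$, then (8) equals $\int\ell(q+s)\,\omega(ds)>0$. If $d_+>0$, it equals $\ell(q)-\int\ell(q+s)\,\omega(ds)\ge\ell(q)/2>0$. Since $\hat\mu$ decreases with $\kappa$, the theorem follows. ∎

### Proof of Lemma 5.1

Let $P_t$ be the undiscounted semigroup of the centered process, and put

$$\mathcal H_qF(x)=F(x\vee b)\,\psi_q(x)/\psi_q(x\vee b).$$

By the strong Markov property, $N_{q,b}$ is the unique bounded solution of

$$N=\mathcal H_q\big(1+e^{-qn}P_nN\big). \tag{9}$$

The Neumann series of (9) converges uniformly, so $N_{q,b}(x)$ is jointly continuous in $(x,b)$.

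Write $V^K$ and $G^K$ for $V$ and $G$ at cost $K$. With $\psi=\psi_r$, define

$$\Psi(x,K)=G^K(x)-(G^K)'(x)\,\psi(x)/\psi'(x).$$

If $G^K=g\circ\psi$, then $\Psi=g(z)-zg'(z)$ at $z=\psi(x)$. Since $\psi''>0$ and $TV^K$ is $\psi$-concave, we have $g''<0$, and hence $\partial_x\Psi>0$. The reservation price $\beta(K)\ge K$ maximizes $G^K/\psi$. So it is the unique zero of $\Psi(\cdot,K)$, and $V^K$ is $C^1$.

The value $V^K(x)$ is Lipschitz in $K$, uniformly in $x$, and $T$ has a Gaussian kernel. Thus $\Psi$ is jointly continuous, and so $\beta$ is continuous.

As a supremum of affine functions, $V^K(x)$ is convex in $K$, with subgradient $-N_{r,\beta(K)}(x)$. This subgradient is continuous in $K$, so it is the derivative. Consequently $\Psi$ is $C^1$.

At $x=b=\beta(K)$, direct differentiation and (9) give

$$\partial_K\Psi=-\frac{\psi}{\psi'}\,c_r(b),\qquad \partial_x\Psi=\frac{\psi}{\psi'}\Big((G^K)'\,\frac{\psi''}{\psi'}-(G^K)''\Big). \tag{10}$$

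The function $(V^K)'$ is continuous. It is bounded, because paths started from $x$ and $y$ differ by $(x-y)e^{-\eta t}$. Below $b$ it is a multiple of $\psi'=\psi_{r+\eta}$. Above $b$ it equals $1+e^{-(r+\eta)n}P_n(V^K)'$.

By uniqueness in (9), $(V^K)'=N_{r+\eta,b}$. The last bracket in (10) is therefore $c_{r+\eta}(b)$, and the implicit function theorem completes the proof. ∎

### Proof of Lemma 5.2

Fix $b$ and write $H=H_b$, $N=N_{r,b}$ and $c=c_r(b)$. A tilde denotes the same object at discount rate $r+\eta$. For example, $\tilde T_t=e^{-\eta t}T_t$.

Let $m(dx)=\eta^{-1}e^{(b^2-x^2)/2}dx$ be the speed measure, normalized so that the scale density is $1$ at $b$. Let $k_t(x,y)$ be the transition density with respect to $m$, which is symmetric. For a finite signed measure $v$, put $P_tv(x)=\int k_t(x,y)\,v(dy)$. We identify an integrable function $F$ with the measure $F\,dm$. Define

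$$R=\int_0^\infty T_t\,dt,\qquad A=\int_0^nT_t\,dt=R(\mathrm{Id}-T).$$

*Step 1: a representation of $N$.* If $F$ is excessive, then $F/\psi$ is nonincreasing. Hence $\mathcal H_rF=\min\{F,\,F(b)\psi/\psi(b)\}$, which is excessive. Iterating (9) from $0$ shows that $N$ is excessive. Since $TN/\psi$ is nonincreasing,

$$c=(1+TN(b))\frac{\psi'(b)}{\psi(b)}-(TN)'(b)\ge\frac{\psi'(b)}{\psi(b)}>0 .$$

The function $u=(r-\mathcal L)N$, defined off $b$, is nonnegative and vanishes below $b$. It has at most linear growth, because $TN$ has bounded derivatives. The Itô–Tanaka formula gives

$$N=Rv,\qquad v=c\,\delta_b+u\,dm .$$

On $[b,\infty)$ we have $N=1+TN$, and $TN=R(Tv)$. It follows that

$$Av=1\ \text{ on }[b,\infty),\qquad u=r+Tv\ \text{ on }(b,\infty). \tag{11}$$

In the same way $\tilde A\tilde v=1$ on $[b,\infty)$, where $\tilde v=\tilde c\,\delta_b+\tilde u\,dm$.

*Step 2: a formula for $\tilde c-c$.* Let $a(s)=(1-e^{-ns})/s$, so that $(\log a)'=-\ell$. Define

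$$L(s)=\frac{a(s)}{a(s+\eta)}-1=\exp\Big(\int_s^{s+\eta}\ell\Big)-1 .$$

Lemma 4.1 gives

$$L'<0\quad\text{and}\quad L''>0\quad\text{on }(0,\infty). \tag{12}$$

We also have

$$1+L(s)=(1+\eta/s)(1-e^{-ns})\sum_{j\ge0}e^{-jn(s+\eta)}.$$

Thus $L$ is the Laplace transform of a signed measure $\Theta$ on $(0,\infty)$. This measure is the sum of a finite measure on $\{n,2n,\dots\}$ and a measure with bounded density. Put

$$w=\int_0^\infty T_tv\ \Theta(dt)\in L^1(m).$$

The identity $a(s+\eta)(1+L(s))=a(s)$ says that the convolution of $e^{-\eta t}\mathbf 1_{[0,n]}(t)$ with $\delta_0+\Theta$ is $\mathbf 1_{[0,n]}$. Hence $\tilde A(v+w)=Av$. By (11), the finite signed measure $D=\tilde v-v-w\,dm$ satisfies

$$\tilde R(D-\tilde TD)=\tilde AD=0\qquad\text{on }[b,\infty).$$

Applying $r+\eta-\mathcal L$ shows that the measure $D-\tilde TD$ vanishes on $(b,\infty)$. For $x\le b$, the kernel of $\tilde R$ at $(b,x)$ is a positive multiple of

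$$\chi(x)=\mathbb E_xe^{-(r+\eta)H}.$$

Evaluating at $b$ therefore shows that $\chi$ has integral zero over $(-\infty,b]$ against $D-\tilde TD$.

Let $J$ be the bounded function with $J=\chi$ on $(-\infty,b]$ and $J=\tilde TJ$ on $(b,\infty)$. It exists by contraction, and $0\le J\le1$. By the previous paragraph and the symmetry of $k_n$,

$$0=\int J\,d(D-\tilde TD)=\int(J-\tilde TJ)\,dD .$$

The last integrand vanishes above $b$. The measure $D$ has an atom $\tilde c-c$ at $b$ and equals $-w\,dm$ below $b$. Writing $f=\chi-\tilde TJ$ on $(-\infty,b)$, we obtain

$$\big(1-\tilde TJ(b)\big)(\tilde c-c)=\int_0^\infty e^{-rt}F(t)\,\Theta(dt),\qquad F(t)=\int_{x<b}f\,P_tv\,dm . \tag{13}$$

Since $\tilde TJ(b)<1$, it remains to show that the right side is positive.

*Step 3: complete monotonicity.* Recall that a completely monotone function is a positive mixture of exponentials $e^{-st}$ with $s\ge0$. For $x\ne b$, let $h_x$ be the density of $H$ under $\mathbb P_x$. We use the classical identities

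$$\int_{x>b}h_x(s)h_x(t)\,m(dx)=\nu_+(s+t),\qquad\int_{x<b}h_x(s)h_x(t)\,m(dx)=\nu_-(s+t),$$

in which the excursion length densities $\nu_\pm$ are completely monotone. See Salminen, Vallois, and Yor [2007, equation (32)] and Knight [1981].

Suppose that, on one of the two half-lines, an integrable function has the form $U(x)=\mathbb E_x\alpha(H)$ with $\alpha\ge0$. Integrating over that half-line,

$$\varphi_U(t):=\int U(x)h_x(t)\,m(dx)=\int_0^\infty\alpha(s)\,\nu_\pm(s+t)\,ds .$$

So $\varphi_U$ is completely monotone. We claim that both $f$ and $u$ have this form.

For $x<b$, split $\tilde TJ(x)$ according to whether $H<n$. On $\{H>n\}$ we have $J(X_n)=\chi(X_n)$, so this part cancels against the corresponding part of $\chi(x)$. What remains is

$$f(x)=\mathbb E_x\Big[e^{-(r+\eta)H}\big(1-\tilde T_{n-H}J(b)\big);\,H<n\Big]>0 .$$

For $x>b$, the same decomposition applied to (11) gives

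$$u(x)=r+\mathbb E_x\big[e^{-rH}\,T_{n-H}v(b);\,H<n\big]+e^{-rn}\,\mathbb E_x\big[u(X_n);\,H>n\big].$$

Iterate this equation. The remainder vanishes because $u$ has linear growth. We get $u(x)=\mathbb E_x\alpha(H)$, where for $s\notin n\mathbb N$

$$\alpha(s)=r\sum_{j\ge0,\ jn<s}e^{-rjn}+e^{-rs}\,T_{n\lceil s/n\rceil-s}\,v(b)\ \ge0 .$$

Thus $\varphi_f$ and $\varphi_u$ are completely monotone. So is $k(t):=k_t(b,b)$, by the expansion of the kernel in Hermite polynomials.

*Step 4: the sign.* Let $x<b<y$. The strong Markov property and symmetry give $k_\cdot(x,b)=h_x*k$ and $k_\cdot(x,y)=h_x*k*h_y$, with convolution in time. Therefore

$$F=c\,\varphi_f*k+\varphi_f*k*\varphi_u .$$

So $F$ is a positive mixture of convolutions of two or three exponentials. The mixture is nonzero because $c>0$ and $f>0$.

The convolution $e^{-s_0t}*\dots*e^{-s_jt}$ is $(-1)^j$ times the divided difference of $s\mapsto e^{-st}$ at $s_0,\dots,s_j$. Its integral against $e^{-rt}\Theta(dt)$ is therefore

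$$(-1)^j\,L[r+s_0,\dots,r+s_j],$$

where the brackets denote the divided difference of $L$. By (12), this is strictly positive for $j=1$ and $j=2$.

Fubini's theorem applies because $F$ is bounded and $\int e^{-rt}|\Theta|(dt)<\infty$. The right side of (13) is thus strictly positive, and $\tilde c>c$. ∎

### Proof of Theorem 6.1

Risk adjustment only shifts the mean of $\log p$. After a change of the unit of price, the risk adjusted price is $e^{\lambda X}$, where $\lambda>0$ and $dX=-\eta X\,dt+\sqrt{2\eta}\,dW_t$. We regard all functions as functions of this coordinate, and we call $F$ *harmonic* on an interval if $\mathcal LF=rF$ there.

Take $K=0$ and $M=\infty$, and put $g(x)=e^{\lambda x}$. The function $D=V-g-TV$ is nonnegative, and its zero set is $S$.

*Step 1: $V$ is not harmonic on any half-line $(-\infty,x_0)$.* Suppose that it is. Since $V$ is nonnegative and nondecreasing, optional stopping at $n\wedge H_{x_0}$ gives

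$$e^{\lambda x}\le V(x)-TV(x)\le V(x_0)\,\mathbb P_x(H_{x_0}\le n),\qquad x<x_0 .$$

Write $X_t=xe^{-\eta t}+X_t^0$, where $X^0$ starts at $0$. For $x<0$ the last probability is at most

$$\mathbb P\Big(\max_{t\le n}X_t^0\ge x_0+|x|e^{-\eta n}\Big).$$

This decays like a Gaussian tail as $x\to-\infty$, a contradiction. In particular, $S$ meets every such half-line.

*Step 2: $S$ contains no half-line $(-\infty,x_0)$.* Suppose that $D=0$ there, with $x_0<0$. For all real $t$ define

$$g_t(x)=\exp\Big(-rt+\lambda xe^{-\eta t}+\tfrac12\lambda^2(1-e^{-2\eta t})\Big).$$

This function solves $\partial_tg_t=(\mathcal L-r)g_t$, and it equals $T_tg$ for $t\ge0$. For $0\le t\le n$ put

$$U(t,x)=T_tV(x)+\sum_{k\ge1}g_{t-kn}(x).$$

The series converges, with all its derivatives, locally uniformly for complex $x$. Hence $U$ is continuous, solves the same equation for $t>0$, and is real analytic in $x$ for each $t>0$. Moreover,

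$$U(0,x)-U(n,x)=D(x).$$

For an integer $j\ne0$ let $\zeta_j=r+2\pi ij/n$ and

$$U_j(x)=\int_0^ne^{-2\pi ijt/n}\,U(t,x)\,dt .$$

Integration by parts gives $\mathcal LU_j=\zeta_jU_j$ on $(-\infty,x_0)$, first in the sense of distributions and hence classically.

On that half-line we have $V-g=TV\le T_tV\le V$, and the series in $U$ is $O(e^{\lambda x})$ uniformly in $t$. Thus $U(t,x)=V(x)+O(e^{\lambda x})$, and so $U_j(x)=O(e^{\lambda x})$.

By optional stopping, a bounded solution of $\mathcal LF=\zeta_jF$ on the half-line is determined by its value at one point. Formula (5) with $q=\zeta_j$ gives such a solution, and the substitution $y\mapsto y/|x|$ shows that

$$|\psi_{\zeta_j}(x)|\sim|\Gamma(\zeta_j/\eta)|\,|x|^{-r/\eta}\qquad\text{as }x\to-\infty. \tag{14}$$

The Gamma function has no zeros. So $U_j$ is a multiple of $\psi_{\zeta_j}$, and its exponential decay forces that multiple to be $0$.

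It follows that $U(t,x)$ does not depend on $t$ when $x<x_0$. By analyticity, the same is true for all $x$ and $t\in(0,n]$. Letting $t\downarrow0$ gives $D\equiv0$ and $U_1\equiv0$ on $\mathbb R$.

But $D\equiv0$ implies $V=\sum_{k\ge0}T^kg$, so that $U(t,x)=\sum_{k\in\mathbb Z}g_{t+kn}(x)$. The substitution $y=\lambda e^{-\eta t}$ then gives

$$U_1(x)=\int_{-\infty}^\infty e^{-2\pi it/n}g_t(x)\,dt=\eta^{-1}e^{\lambda^2/2}\lambda^{-\zeta_1/\eta}\,\psi_{\zeta_1}(x).$$

By (14) this is not identically zero, a contradiction. Steps 1 and 2 prove part 1.

*Step 3: part 2.* By Steps 1 and 2 there are points $x_0>x_1>\dots>x_j$ outside $S$ such that $V$ is not harmonic on any of the intervals $(x_i,x_{i-1})$.

As $K\to0$ and $M\to\infty$, the functions $V_M$ and $G_M$ converge pointwise to $V$ and $G$. So the points $x_i$ eventually lie outside $S_M$.

The harmonic functions on an interval form a two-dimensional space, which is closed under pointwise limits. Eventually, therefore, $V_M$ is not harmonic on any of the $j$ intervals, and $S_M$ meets each of them. This gives at least $j$ components. ∎
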